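\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\title{Submodular Maximization over a Matroid with an Unknown Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone submodular maximization under a matroid constraint and a knapsack
constraint of unknown capacity. Elements are bought in an order fixed in advance, with no
refunds. When the budget runs out, we keep an independent subset of what was bought. For
budgets that are large relative to the element sizes, the greedy swaps of [Sarpatwar,
Schieber and Shachnai, 2019] yield a ratio of $\frac{1-e^{-2}}{2}\approx 0.432$.

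We give a randomized polynomial-time algorithm with ratio $0.562$ for every matroid. For
partition and transversal matroids we characterize the best ratio attainable in polynomial
time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It is a constant $\alpha^*$ with
$0.592\le\alpha^*\le 0.5994$. Thus the ratio $1-1/e$, which is attainable when the budget
is known and also when there is no matroid, is unattainable in this setting.
\end{abstract}

\section{Introduction}

Let $U$ be a set of $n$ elements. A function $f:2^U\to\mathbb{R}$ is \emph{submodular} if
the marginal value $f(S\cup\{u\})-f(S)$ of an element $u\notin S$ does not increase as $S$
grows. Throughout, $f$ is non-negative, monotone and submodular, and $\cM=(U,\cF)$ is a
matroid. Both are given by oracles. Each element has a size $c_u\ge 0$, and we write
$c(S)=\sum_{u\in S}c_u$ and $c_{\max}=\max_u c_u$. For a budget $B$, let
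\begin{equation}\label{eq:opt}
\OPT(B)=\max\{f(S):\ S\in\cF \text{ and } c(S)\le B\}.
\end{equation}

Sarpatwar, Schieber and Shachnai~\cite{SSS19} approximate~\eqref{eq:opt} within
$\frac{1-e^{-2}}{2}$ by \emph{greedy swaps}. Their algorithm repeatedly inserts an element
$x$, possibly evicting another, so as to maximize the gain divided by $c_x$. This rule does
not depend on $B$, and its analysis charges the budget for every element ever inserted,
evicted or not. Indeed, run the rule from the empty set with no budget test. Their argument
shows that each swap gains at least $c_x(\OPT(B)-2f(S))/B$, for all $B$ at once. So a single
sequence of non-refundable purchases is good for every budget $B\gg c_{\max}$. We ask how
good such a sequence can be.

Formally, an algorithm outputs an order $\pi$ of $U$. A budget $B$ is then revealed, and the
algorithm outputs an independent set $S_B\subseteq\pi(B)$, where $\pi(B)$ is the longest
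prefix of $\pi$ of total size at most $B$. For example, each of several sites holds one
sensor, funding may stop at any time, and a cheap sensor installed early may later be
replaced by a better one. We say that the algorithm has \emph{ratio} $\alpha$ if, given
any $\eps>0$, it guarantees
\begin{equation}\label{eq:ratio}
\E f(S_B)\ge(\alpha-\eps)\,\OPT(B)\qquad\text{for all } B\ge K(\eps)\,c_{\max},
\end{equation}
where $K(\eps)$ does not depend on the instance.\footnote{Some restriction on $B$ is
necessary, even with no matroid. Let $f$ be linear, and let element $i\in\{1,\dots,n\}$ have
size $n+i$ and value $n^i$. Some element $i$ comes first with probability at most $1/n$,
and then $\E f(S_B)\le\frac2n\OPT(B)$ for $B=n+i$.}

When $B$ is known, the best ratio is $1-1/e$. It is achieved for a knapsack
constraint~\cite{Svi04}, for a matroid constraint~\cite{CCPV11}, and up to $\eps$ for both
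together~\cite{CVZ10}. Improving on it is NP-hard~\cite{Fei98}. The combinatorial algorithm
of~\cite{BKKV20} gives $1/2-\eps$ for both constraints, using a potential function that
depends on $B$. When $B$ is unknown but there is no matroid, the order of the density greedy
algorithm~\cite{Wol82} has ratio $1-1/e$ in the sense of~\eqref{eq:ratio}.

Knapsacks of unknown capacity with large elements, and no matroid, are studied
in~\cite{DKMS17,KSF19}. For unit sizes, orders that are good for all budgets are the subject
of incremental maximization~\cite{BDGH22}. There, for submodular functions, orders better
than greedy were recently shown to exist~\cite{BBB26}. The best value of an independent subset
of a set $Z$ is a fractionally subadditive function of $Z$, but need not be submodular. The
bounds of~\cite{DKW21} for such functions under an unknown budget depend on the spread of the
singleton values. Swaps without refunds, and the constant $\frac{1-e^{-2}}{2}$, also appear
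in two-stage submodular maximization~\cite{SZKK17}. We know of no earlier statement of
problem~\eqref{eq:ratio}, and of no ratio for it above the one implicit in~\cite{SSS19}.

\paragraph{Our Contribution:}
We obtain ratio $0.562$ for every matroid (Theorem~\ref{thm:general}). For transversal
matroids, which include uniform and partition matroids, we give an algorithm and a matching
hardness result (Theorem~\ref{thm:trans}). The optimal ratio $\alpha^*$ is the infimum of an
explicit family of concave programs, and lies in $[0.592,\,0.5994]$
(Theorem~\ref{thm:alpha}). In particular, ratio $0.6$ is hard to achieve already for a
coverage function, a partition matroid and two distinct sizes. Both algorithms run in time
polynomial in $n$ and $1/\eps$, with $K(\eps)=O(\eps^{-4})$. We do not have a closed form for
$\alpha^*$, and for general matroids we leave open the gap between $0.562$ and $\alpha^*$.
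Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting} & \textbf{Ratio} & \textbf{Hardness}\\ \hline
Known budget, any matroid & $1-1/e$~\cite{CVZ10} & $1-1/e$~\cite{Fei98}\\ \hline
Unknown budget, no matroid & $1-1/e$~\cite{Wol82} & $1-1/e$~\cite{Fei98}\\ \hline
Unknown budget, any matroid & $0.432$, implicit in~\cite{SSS19} & $1-1/e$~\cite{Fei98}\\ \hline
Unknown budget, any matroid & $\mathbf{0.562}$ (this paper) & $\alpha^*\le\mathbf{0.5994}$ (this paper)\\ \hline
Unknown budget, transversal & $\alpha^*\ge\mathbf{0.592}$ (this paper) & $\alpha^*$ (this paper)\\ \hline
\end{tabular}
\caption{Ratios in the sense of~\eqref{eq:ratio}. Here $1-1/e\approx0.632$.}\label{tab}
\end{table}

Our algorithms buy thin slices of increasingly expensive solutions, and let better slices
displace worse ones. Each slice has to be useful under many budgets. We ensure this by the
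multi-objective continuous greedy method of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10}.
For general matroids, the expense of a slice is set by a geometrically decreasing price, in
the spirit of the decreasing thresholds of~\cite{BV14}. We round by random swaps along an
exchange bijection, a step familiar from~\cite{BFNS14,GKSS26}, and analyze it by the
convexity argument of~\cite{CCPV11,CVZ10}. The property we exploit is that the elements
surviving such swaps form an independent sample. This lets one set of purchases serve all
budgets.

\section{A General Matroid Constraint}\label{sec:general}

We first fix some notation. Let $\eps\le 1/10$ with $1/\eps$ an integer, and let
$q=3n^2/\eps^2$. Loops of $\cM$ are placed at the end of the order and otherwise ignored.
Excluding trivial instances, we shift and scale so that $f(\emptyset)=0$,
$\max_u f(\{u\})=1$ and $c_{\max}=1$. Then $1\le\OPT(B)\le n$ for $B\ge1$. Let $r\le n$ be the
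rank of $\cM$. We add $r$ free dummy elements of zero size and zero value, and truncate the
matroid to rank $r$. Now every independent set extends to a base at no cost. Dummies are
omitted from all outputs. Let $P$ be the base polytope of the resulting matroid.

For a vector $x\ge0$, let $R(x)$ contain each element $u$ independently with probability
$1-e^{-x_u}$. Define
\[
G(x)=\E f(R(x)),\qquad
L(x,y)=G(x)+\sum_u y_u\,\E\big[f(R(x)\cup\{u\})-f(R(x))\big].
\]
By submodularity and monotonicity, $L(x,\one_O)\ge f(O)$ for every set $O$. The algorithm uses
non-negative sampled estimates $\hat L(x,\cdot)$, affine in $y$. Until
Section~\ref{sec:time}, we assume that $|\hat L(x,y)-L(x,y)|\le\eps$ for every queried $x$
and all $y\in P$.

A \emph{level} is a pair $(b,w)$ of a cost and a value. The level of an independent set $O$
has $b$ equal to the least power of $1+\eps$ that is at least $\max\{1,c(O)\}$, and $w$ equal
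to $f(O)$ rounded down to a multiple of $\eps$. Let
\[
\Gamma_0=\{(0,0)\}\cup\big\{(b,w):\ b=(1+\eps)^i\le 2n,\ i\in\mathbb{Z}_{\ge0},\
w\in\{0,\eps,2\eps,\dots,n\}\big\}.
\]
A set $\Gamma\subseteq\Gamma_0$ is \emph{valid} if it contains $(0,0)$ and the level of every
independent set.

A \emph{plan} for $\Gamma$ consists of a list of steps and a set of profiles. Each step $j$
has a level $(b_j,w_j)\in\Gamma$, and $w_j$ is non-decreasing along the list. A \emph{profile}
$p$ assigns a weight $p_j\in[0,1/q]$ to each step. We write $\Delta w_j=w_j-w_{j-1}$ and
$\Delta b_j=b_j-b_{j-1}$, where the level before the first step is $(0,0)$.

\subsection{The Algorithm}

Procedure \textsc{Realize} (Algorithm~\ref{alg:realize}) receives a rule that assigns a plan
to each $\Gamma$, and finds a fractional base for every step. It starts from the optimistic
assumption that all levels are attainable, and drops a level once it is refuted.

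\begin{algorithm}[h]
\caption{\textsc{Realize}}\label{alg:realize}
\begin{algorithmic}[1]
\State Initialize $\Gamma=\Gamma_0$.
\State Compute the plan for $\Gamma$.\label{line:plan}
\For{each step $j$, in order}
\State Find $y_j\in P$ with $c\cdot y_j\le b_j$ and
$\hat L\big(\sum_{i<j}p_iy_i,\;y_j\big)\ge w_j-\eps$ for all profiles $p$.
\State If there is no such $y_j$, delete $(b_j,w_j)$ from $\Gamma$ and go to Line~\ref{line:plan}.
\EndFor
\State \Return $\Gamma$, its plan, and the vectors $y_j$.
\end{algorithmic}
\end{algorithm}

\paragraph{The price plan.}
Let $\lambda=3/2$, and define prices $\mu_j=2n\,e^{-\lambda j/q}$ for $j\in\mathbb{Z}$. Let $N$
be the least integer with $\mu_{N-3q}<\eps/(2n)$. The steps are $j=1-2q,\dots,N$, and
$(b_j,w_j)$ maximizes $w-\mu_jb$ over $\Gamma$. Steps $j\le0$ have level $(0,0)$, and steps
$j\ge N-3q$ have the largest value occurring in $\Gamma$. The optimality of consecutive
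levels gives
\begin{equation}\label{eq:slopes}
\mu_j\,\Delta b_j\le\Delta w_j\le\mu_{j-1}\,\Delta b_j ,
\end{equation}
so $b_j$ and $w_j$ are non-decreasing. For $0\le s\le N-q$ and $1\le t\le q$, the plan has
the profile
\begin{equation}\label{eq:profile}
p^{s,t}_j=\begin{cases}
1/q & \text{if } s-t<j\le s,\\
(1-t/q)/q & \text{if } s-t-q<j\le s-t,\\
0&\text{otherwise.}\end{cases}
\end{equation}
The \emph{planned spending} through step $s$ is $C_s=\frac1q\sum_{j\le s}b_j$.

\paragraph{Random swaps.}
For rounding, each step $j$ gets its own parallel copy of every element, and $\tilde y_j$
denotes $y_j$ placed on these copies. The value of a set of copies is the value of the
underlying set of elements. Its size is the sum over all its copies, which can only
overestimate the true size.

Given disjoint bases $R,V$ and a subset $X\subseteq V$, the procedure $\textsc{Swap}(R,V,X)$
starts with $S=R$ and inserts the elements of $X$ in uniformly random order. Before each
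insertion it computes, from $S$ and $V$ alone, a bijection
$\sigma:V\setminus S\to S\setminus V$ such that $S_v=(S\setminus\{\sigma(v)\})\cup\{v\}$ is a
base for every $v\in V\setminus S$. Such a bijection exists~\cite{Bru69} and is found by
bipartite matching. Inserting $v$ replaces $S$ by $S_v$. A \emph{$\tau$-sample} of a set
contains each of its members independently with probability $\tau$.

\begin{algorithm}[h]
\caption{\textsc{AnyBudget}$(U,f,c,\cM)$}\label{alg:main}
\begin{algorithmic}[1]
\State Run \textsc{Realize} with the price plan.
\State Round each $\tilde y_j$ independently to a base $O_j$ by randomized pipage rounding.
\State Draw $\theta\in\{0,\dots,q-1\}$ uniformly. Cut the list of steps after each
$j\equiv\theta\pmod q$. Call the pieces with exactly $q$ steps \emph{blocks}.
\For{each block $\{a+1,\dots,a+q\}$, in order}
\State $V_1=O_{a+1}$.
\State For $t=2,\dots,q$, let $V_t=\textsc{Swap}(V_{t-1},O_{a+t},X)$ for a fresh
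$\frac1t$-sample $X$ of $O_{a+t}$.
\State Buy the copies in $V_q$, in increasing order of their steps.
\EndFor
\State Let $\pi$ list the elements by first purchase, followed by the remaining elements.
\Statex \emph{When $B$ is revealed:}
\State Let $s\in\{0,\dots,N-q\}$ be maximal with $C_s\le(1-\eps)B$. Let $Z$ be the set of bought
copies of steps $j\le s$.
\State Let $s$ be the $t$-th step of its block. Let $V_t,V_q$ be the bases of this block, and
$R$ the final base of the preceding block. Set $T=\textsc{Swap}(R,V_t,V_t\cap V_q)$.
\State \Return the elements underlying $T$ if $c(Z)\le B$, and $\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

The complete algorithm is Algorithm~\ref{alg:main}. Since $T$ is a base and $T\subseteq Z$, its
output is always an independent subset of $\pi(B)$.

\subsection{Analysis}

\begin{theorem}\label{thm:general}
For every matroid and every $B\ge\eps^{-4}c_{\max}$, the output of \textsc{AnyBudget}
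satisfies $\E f(S_B)\ge(0.562-O(\eps))\,\OPT(B)$.
\end{theorem}

We prepare for the proof with five lemmas. The first collects what we need from the elements
being small.

\begin{lemma}\label{lem:small}
Let $B\ge\eps^{-4}$.
\begin{enumerate}
\item[(a)] Every valid $\Gamma$ contains a level $(b^*,w^*)$ with $b^*\le(1-2\eps)B$ and
$w^*\ge(1-5\eps)\OPT(B)$.
\item[(b)] Let $T$ be a random independent set, and $C\ge c(T)$ a random variable with
$\E C\le(1-\eps)B$ and $\mathrm{Var}\,C\le4B/\eps$. Then
$\E[f(T)\one_{C>B}]\le12\eps\,\OPT(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Order an optimal set for $B$, and give each element a weight equal to its marginal value
with respect to its predecessors. By submodularity, the value of any subset is at least its
weight. Delete elements in increasing order of weight per unit size, until the size is at
most $(1-3\eps)B$. If anything was deleted, the remaining size is at least $(1-4\eps)B$. In
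either case the remaining weight is at least $(1-4\eps)\OPT(B)$. Take the level of the
remaining set, and recall that $\OPT(B)\ge1$.

(b) Suppose $C>B$. We can split $T$ into at most $1+C/(B-1)\le3C/B$ sets of size at most $B$,
so $f(T)\le3(C/B)\OPT(B)$. Also,
\[
\frac CB\le\frac{C-\E C}{B-\E C}\le\Big(\frac{C-\E C}{B-\E C}\Big)^2
\le\frac{(C-\E C)^2}{\eps^2B^2}.
\]
The last expression has expectation at most $4/(\eps^3B)\le4\eps$.
\end{proof}

\begin{lemma}\label{lem:realize}
For any planning rule, \textsc{Realize} returns a valid $\Gamma$, and every profile $p$ of the
returned plan satisfies
\[
G\Big(\sum_jp_jy_j\Big)+3\eps\ \ge\ \sum_j\Delta w_j\Big(1-e^{-\sum_{i\ge j}p_i}\Big)
=\int_0^\infty\Big(1-e^{-\sum_{j:\,w_j>h}p_j}\Big)\,dh .
\]
\end{lemma}

\begin{proof}
If $(b_j,w_j)$ is the level of an independent set $O$, then the indicator vector of $O$, padded
with dummies, is a feasible choice of $y_j$. For level $(0,0)$ the base of dummies is feasible.
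Hence $\Gamma$ stays valid.

Let $x=\sum_{i<j}p_iy_i$, $G_{j-1}=G(x)$ and $G_j=G(x+p_jy_j)$. The set $R(x+p_jy_j)$ is
distributed as the union of independently drawn sets $R(x)$ and $R(p_jy_j)$. The latter equals
$\{u\}$ with probability at least $p_jy_{j,u}e^{-p_jn}$. Since $0\le L(x,y_j)-G(x)\le n$ and
$p_jn^2\le\eps$, we get
\[
G_j-G_{j-1}\ge p_je^{-p_jn}\big(L(x,y_j)-G_{j-1}\big)
\ge p_j\big(L(x,y_j)-G_{j-1}-\eps\big)\ge p_j\,(w_j-3\eps-G_{j-1}).
\]
As also $G_j\ge G_{j-1}$, the factor $p_j$ on the right may be replaced by the smaller factor
$1-e^{-p_j}$. Thus
\[
G_j+3\eps\ge e^{-p_j}(G_{j-1}+3\eps)+(1-e^{-p_j})\,w_j.
\]
Unrolling this recurrence and summing by parts gives the inequality. The equality holds because
$w_j$ is non-decreasing.
\end{proof}

The next lemma bounds the value of any affordable level by the same increments $\Delta w_j$.
For $\lambda,\beta>0$, let
\[
D_{\lambda,\beta}(x)=x\,e^{\lambda(\beta-x)}+\big(1-e^{\lambda(\beta-x)}\big)^+,
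\qquad\text{where } z^+=\max\{z,0\}.
\]

\begin{lemma}\label{lem:price}
Let $\Gamma$ consist of $(0,0)$ and finitely many levels of positive cost, all with $w<\mu_0b$.
For $j\in\mathbb{Z}$, let $\mu_j=\mu_0e^{-\lambda j/q}$, and let $(b_j,w_j)$ maximize $w-\mu_jb$
over $\Gamma$. Suppose $\beta q$ is a positive integer. Fix $s$, and put $x_j=(s-j+1)/q$. Then
every $(b,w)\in\Gamma$ with $b\le C_s$ satisfies
\[
w\le e^{\lambda/q}\sum_{j\le s}\Delta w_j\,D_{\lambda,\beta}(x_j).
\]
\end{lemma}

\begin{proof}
Let $\ell=s-\beta q$. By the choice of $(b_\ell,w_\ell)$, and since
$C_s=\sum_{j\le s}x_j\Delta b_j$,
\[
w\le\mu_\ell C_s+w_\ell-\mu_\ell b_\ell
=\sum_{j\le s}x_j\,\mu_\ell\Delta b_j+\sum_{j\le\ell}(\Delta w_j-\mu_\ell\Delta b_j).
\]
We have $\mu_\ell/\mu_{j-1}=e^{\lambda(\beta-x_j)}$, so~\eqref{eq:slopes} gives
\[
e^{\lambda(\beta-x_j)}\Delta w_j\le\mu_\ell\Delta b_j\le
e^{\lambda/q}e^{\lambda(\beta-x_j)}\Delta w_j.
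\]
Use the upper bound in the first sum and the lower bound in the second.
\end{proof}

We turn to the rounding. The multilinear extension $\Phi(x)$ of a set function $\varphi$ is its
expected value on a set containing each $u$ independently with probability $x_u$. Say that a
random set $S$ \emph{dominates} $x$ if $\E\varphi(S)\ge\Phi(x)$ for every submodular $\varphi$,
monotone or not. We use two known facts~\cite{CCPV11,CVZ10}. For submodular $\varphi$, the
function $\Phi$ is convex in every direction $\one_{\{u\}}-\one_{\{v\}}$. Randomized pipage
rounding turns a point $y$ of a base polytope, in polynomial time, into a random base that
dominates $y$.

\begin{lemma}\label{lem:swap}
Let $R$ and $V$ be independently drawn random bases on disjoint sets of copies, dominating $x$
and $x'$ respectively. Given $R$ and $V$, let $X$ be a $\tau$-sample of $V$, and let
$T=\textsc{Swap}(R,V,X)$. Then
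\begin{enumerate}
\item[(a)] given $R$ and $V$, the set $T\cap R$ is a $(1-\tau)$-sample of $R$;
\item[(b)] $T$ dominates $(1-\tau)x+\tau x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $R$ and $V$. Given $|X|$ and the insertions so far, the next inserted element is uniform in
$V\setminus S$. As $\sigma$ is a bijection, the evicted element is uniform in
$S\setminus V=S\cap R$. The number of evictions is $|X|$, which is binomial. This proves (a).

For (b), we may assume $\tau<1$. Fix a submodular $\varphi$. For a base $S\subseteq R\cup V$, let
$H(S,\tau)$ be the expected final value of $\varphi$ when we start at $S$ and insert a
$\tau$-sample of $V\setminus S$. We prove, by induction on $d=|V\setminus S|$, that
\begin{equation}\label{eq:ind}
H(S,\tau)\ge\Phi\big((1-\tau)\one_S+\tau\one_V\big).
\end{equation}
This is clear for $d=0$. For $d>0$, give the elements of $V\setminus S$ independent uniform
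times in $[0,1]$, and insert those with time at most $\tau$ in order of time. Let
$a=a(u)=\frac{\tau-u}{1-u}$. Conditioning on the earliest element $v$ and its time $u$, we get
\[
H(S,\tau)=(1-\tau)^d\varphi(S)+\int_0^\tau(1-u)^{d-1}\sum_{v\in V\setminus S}H(S_v,a)\,du .
\]
Put $z=z(u)=(1-a)\one_S+a\one_V$. By the induction hypothesis and directional convexity,
\[
\sum_vH(S_v,a)\ge\sum_v\Phi\Big(z+(1-a)\big(\one_{\{v\}}-\one_{\{\sigma(v)\}}\big)\Big)
\ge d\cdot\Phi(z)+(1-a)\,\nabla\Phi(z)\cdot(\one_V-\one_S).
\]
Since $a'(u)=-\frac{1-a}{1-u}$, the right-hand side multiplied by $(1-u)^{d-1}$ is the derivative
of $-(1-u)^d\,\Phi(z(u))$. So the integral is at least $\Phi(z(0))-(1-\tau)^d\varphi(S)$, which
proves~\eqref{eq:ind}.

Taking $S=R$ gives $\E\varphi(T)\ge\E\,\Phi((1-\tau)\one_R+\tau\one_V)$. For fixed $V$, the
expression $\Phi((1-\tau)\one_R+\tau\one_V)$ is a submodular function of $R$, whose multilinear
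extension at $x$ is $\Phi((1-\tau)x+\tau\one_V)$. We apply domination to $R$, and then in the
same way to $V$.
\end{proof}

The last lemma compares the coefficients in Lemmas~\ref{lem:realize} and~\ref{lem:price}.

\begin{lemma}\label{lem:numeric}
Let $j\le s$ and $x=(s-j+1)/q$, and let $t$ be uniform in $\{1,\dots,q\}$. Then
\[
\E_t\Big[1-e^{-\sum_{i\ge j}p_i^{s,t}}\Big]\ge0.562\,D_{3/2,\,1/3}(x).
\]
\end{lemma}

\begin{proof}
Let $d=(1-|x-1|)^+$. By~\eqref{eq:profile}, $\sum_{i\ge j}p^{s,t}_i=\min\{x,1\}-z$, where
$z=\tau(d-\tau)^+$, with $\tau=t/q$ if $x\le1$ and $\tau=1-t/q$ otherwise. As $qd$ is an integer,
\[
\E z=\frac{d^3-d/q^2}{6}\le\frac{d^3}6,\qquad \E z^2=\frac{d^5-d/q^4}{30}\le\frac{d^3}{30}.
\]
We have $0\le z\le\frac14$, and on this interval $e^z\le1+z+0.55z^2$. Hence the left-hand side in
the lemma is at least
\[
g_1(x)=1-e^{-\min\{x,1\}}\,(1+0.185\,d^3).
\]
Write $\alpha=0.562$ and $D=D_{3/2,\,1/3}$. Note that $\alpha e^{1/2}<1$ and $(1-\alpha)e>1.19$.

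If $x\le\frac13$, then $\alpha D(x)\le xe^{-x}\le e^{-x}(e^x-1-0.185x^3)=g_1(x)$.

If $\frac13\le x\le1$, put $u=1-x$. Then
\begin{align*}
e^x\big(g_1(x)-\alpha D(x)\big)&=(1-\alpha)e^{1-u}-1-0.185(1-u)^3+\alpha ue^{u/2}\\
&\ge1.19\big(1-u+\tfrac{u^2}2-\tfrac{u^3}6\big)-1-0.185(1-u)^3
+0.562\big(u+\tfrac{u^2}2+\tfrac{u^3}8\big)\\
&\ge0.005-0.073u+0.321u^2>0,
\end{align*}
since the last quadratic has negative discriminant.

If $x\ge1$, put $u=x-1$. We have $d^3\le e^{-3u}$, and $ue^{-3u/2}\le(1-e^{-3u})/3$ because
$\sinh(3u/2)\ge3u/2$. Therefore
\begin{align*}
e\big(g_1(x)-\alpha D(x)\big)&=(1-\alpha)e-1-0.185d^3-\alpha ue^{-3u/2}\\
&\ge0.19-0.185e^{-3u}-0.188(1-e^{-3u})>0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition on the output of \textsc{Realize}. This determines $s$. Since $\theta$ is drawn
afterwards, $t$ is uniform in $\{1,\dots,q\}$. For the moment, fix $\theta$ as well.

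By Lemma~\ref{lem:swap}(b) and induction, the base $V_i$ of a block $\{a+1,\dots,a+q\}$
dominates $\frac1i(\tilde y_{a+1}+\dots+\tilde y_{a+i})$. By Lemma~\ref{lem:swap}(a), given
$V_1,\dots,V_{i-1}$, the set $V_i\cap V_{i-1}$ is an $\frac{i-1}{i}$-sample of $V_{i-1}$. Evicted
copies never return, so $V_t\cap V_q$ is a $\frac tq$-sample of $V_t$. Different blocks are
rounded independently. Hence Lemma~\ref{lem:swap}(b) applies to the final call of \textsc{Swap},
and $T$ dominates $\sum_jp_j^{s,t}\tilde y_j$. Sampling copies independently from this vector
includes some copy of $u$ with probability at least $1-\exp(-\sum_jp^{s,t}_jy_{j,u})$. By
monotonicity,
\begin{equation}\label{eq:T}
\E[f(T)\mid\theta]\ge G\Big(\sum_jp_j^{s,t}y_j\Big).
\end{equation}

Next, let $c'(S)$ be the total size of the copies in $S$ that belong to steps $j\le s$. The
functions $c'$, $-c'$ and $-(c')^2$ are submodular. So if $V_q$ dominates $x$, then
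$\E c'(V_q)=c'\cdot x$ and $\mathrm{Var}\,c'(V_q)\le\sum_u(c'_u)^2x_u\le c'\cdot x$. Summing over
the blocks, both the mean and the variance of $c(Z)$ are at most $C_s\le(1-\eps)B$. By
Lemma~\ref{lem:small}(b), returning $\emptyset$ when $c(Z)>B$ loses at most $12\eps\,\OPT(B)$ in
expectation.

Now average over $\theta$, and take $(b^*,w^*)$ from Lemma~\ref{lem:small}(a).

\smallskip\noindent\textbf{Case 1:} $s<N-q$. Then $C_s>(1-\eps)B-2n/q\ge b^*$. By~\eqref{eq:T}
and Lemmas~\ref{lem:realize}, \ref{lem:numeric} and~\ref{lem:price},
\[
\E f(T)+3\eps\ge0.562\sum_{j\le s}\Delta w_j\,D_{3/2,\,1/3}(x_j)\ge0.562\,e^{-\lambda/q}\,w^*.
\]

\noindent\textbf{Case 2:} $s=N-q$. The weights of $p^{s,t}$ sum to $1$ and lie on steps
$j>N-3q$, all of which have $w_j\ge w^*$. By~\eqref{eq:T} and Lemma~\ref{lem:realize},
$\E f(T)+3\eps\ge(1-1/e)\,w^*$.

\smallskip
In both cases the theorem follows from $w^*\ge(1-5\eps)\OPT(B)$ and $\OPT(B)\ge1$.
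\end{proof}

\subsection{Running Time Analysis}\label{sec:time}

\begin{theorem}\label{thm:time}
For any planning rule computable in time polynomial in the input size and $1/\eps$,
\textsc{Realize} can be implemented in such time, with all estimates accurate with probability
at least $1-\eps$. The same holds for \textsc{AnyBudget}.
\end{theorem}

\begin{proof}
Each restart deletes a level, so there are at most $|\Gamma_0|=O(n\eps^{-2}\log 2n)$ restarts.
Each $y_j$ is found by a linear program over $P$ with polynomially many additional constraints,
which the ellipsoid method solves in polynomial time. The function $L(x,\cdot)$ has at most
$n+1$ non-zero coefficients, each the mean of a random variable in $[0,n]$. By Hoeffding's
inequality and a union bound, polynomially many fresh samples estimate all of them within
$\eps/(n+1)$ throughout the run, with probability at least $1-\eps$. The price plan has
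$O(q\log(n/\eps))$ steps and at most $q$ times as many profiles. Each call of \textsc{Swap}
solves at most $r$ matching problems.
\end{proof}

The output is feasible even if some estimate is inaccurate. Sampling therefore costs only a
factor $1-\eps$ in Theorem~\ref{thm:general}.

\section{Transversal Matroids}\label{sec:trans}

In this section $\cM$ is a transversal matroid, given by a bipartite graph between $U$ and a set
of \emph{slots}. A set is independent if it can be matched into the slots. Replace each element
by one copy for each adjacent slot, with the same size, and evaluate $f$ on the underlying
elements. This preserves $\OPT(B)$, and solutions map back with no loss. So we may assume that
the slots partition $U$, and that a set is independent if it has at most one element in each
slot.

We now define $\alpha^*$. A \emph{menu} is a sequence of rational pairs
$(b_1,w_1),\dots,(b_m,w_m)$ with $0<b_1<\dots<b_m$ and $0=w_0<w_1<\dots<w_m$. For
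$z\in\mathbb{R}^m_{\ge0}$, let
\[
\Psi(z)=\sum_{i=1}^m(w_i-w_{i-1})\;g(z_i+\dots+z_m),\qquad g(x)=1-e^{-\min\{x,1\}}.
\]
The function $\Psi$ is concave. Intuitively, $z_i$ is the amount bought of a solution of cost
$b_i$ and value $w_i$. The \emph{value} of the menu is
\begin{equation}\label{eq:game}
\max\Big\{\min_{1\le j\le m}\frac{\Psi(z^j)}{w_j}\ :\ 0\le z^1\le\dots\le z^m
\text{ and }\sum_ib_iz_i^j\le b_j\text{ for all }j\Big\},
\end{equation}
where vectors are compared coordinatewise. Let $\alpha^*$ be the infimum of the values of all
menus.

\subsection{Algorithm}

We run \textsc{Realize} with a different planning rule, and round slot by slot.

\paragraph{The plan.}
Given $\Gamma$, form the menu of its Pareto-optimal levels (low cost, high value) with
$w>0$.\footnote{This menu is non-empty when $\Gamma$ is valid. If it is empty, some estimate
has failed, and we output an arbitrary order and the empty set.} It has $m\le n/\eps$ entries.
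Solve~\eqref{eq:game} as a linear program, with $g$ replaced by its linear interpolation at the
multiples of $1/q$. Cap each $z^j_i$ at $1$, and round it down to a multiple of $1/q$. These
operations preserve the constraints. Since $g$ is $1$-Lipschitz, interpolation and rounding
each change $\Psi$ by at most $mn/q\le\eps$. Hence
\begin{equation}\label{eq:z}
\Psi(z^j)\ge\alpha^*w_j-2\eps\qquad\text{for } j=1,\dots,m.
\end{equation}

Create $qz_i^m$ steps of level $(b_i,w_i)$. Assign each of them a \emph{stage}, so that exactly
$qz_i^j$ of them have stage at most $j$. List all steps by increasing level, and within a level
by decreasing stage. The \emph{window} $W_j$ consists of the last $q$ steps in the list among
those of stage at most $j$, or all of these if there are fewer than $q$. The $j$-th profile has
weight $1/q$ on $W_j$ and $0$ elsewhere.

\paragraph{The purchases.}
Ignore the steps that lie in no window. A step that has left the windows never returns, so the
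windows containing it form an interval. As $|W_j|\le q$, we can color the steps with $q$ colors
so that the steps of each window have distinct colors.

Each slot independently draws a uniform color. For every step $a$ of that color, the slot buys
at most one of its elements, choosing $u$ with probability $y_{a,u}$. The order $\pi$ lists the
purchases by increasing stage, skipping repetitions, followed by the remaining elements.

Given $B$, let $j$ be maximal with $b_j\le(1-\eps)B$. Let $C$ be the total size of the purchases
of stage at most $j$, counted with repetitions, and let $T$ be the set bought for the steps of
$W_j$. Return $T$ if $C\le B$. Return $\emptyset$ otherwise, or if there is no such $j$.

\subsection{Analysis}

\begin{theorem}\label{thm:trans}
For transversal matroids, the above algorithm runs in time polynomial in the input size and
$1/\eps$, and satisfies $\E f(S_B)\ge(\alpha^*-O(\eps))\,\OPT(B)$ for all
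$B\ge\eps^{-4}c_{\max}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized
polynomial-time algorithm has ratio greater than $\alpha^*$, even for weighted coverage
functions and partition matroids.
\end{theorem}

The hardness proof uses the following extension of Feige's theorem~\cite{Fei98}, in the form
given by Ezra, Feldman and Schlesinger.

\begin{lemma}[{\cite[Proposition 3.2]{EFS24}}]\label{lem:feige}
Fix $0<\eta<1/e$. Given an integer $k$ and a family $\mathcal{A}$ of subsets of a finite
universe, let $\varphi(\mathcal{S})$ be the fraction of the universe covered by
$\mathcal{S}\subseteq\mathcal{A}$. It is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(Yes)] Some $k$ sets of $\mathcal{A}$ cover the universe.
\item[(No)] $\varphi(\mathcal{S})\le1-e^{-|\mathcal{S}|/k}+\eta$ whenever $|\mathcal{S}|\le2k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
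\textbf{The algorithm.} The running time follows from Theorem~\ref{thm:time}. Condition on the
output of \textsc{Realize}, with all estimates accurate. By Lemma~\ref{lem:small}(a), the index
$j$ exists and $w_j\ge(1-5\eps)\OPT(B)$.

The steps of $W_j$ have distinct colors. So each slot, independently of the others, contributes
at most one element to $T$, and contributes $u$ with probability
$x_u=\frac1q\sum_{a\in W_j}y_{a,u}$. For a submodular function $\varphi$ on one slot, this choice
has expected value $\varphi(\emptyset)+\sum_ux_u(\varphi(\{u\})-\varphi(\emptyset))$. By
submodularity, this is at least the expected value under independent sampling with the same
marginals. Applying this slot by slot, and then using monotonicity, gives $\E f(T)\ge G(x)$.

The steps of $W_j$ with value at least $w_i$ have total weight $\min\{1,z^j_i+\dots+z^j_m\}$.
Hence the integral in Lemma~\ref{lem:realize} equals $\Psi(z^j)$. By~\eqref{eq:z},
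\[
\E f(T)\ge\alpha^*w_j-5\eps.
\]

It remains to check the hypotheses of Lemma~\ref{lem:small}(b). Write $b(a)$ for the cost in the
level of step $a$. Sums below range over colored steps of stage at most $j$. First,
\[
\E C\le\frac1q\sum_ab(a)\le b_j\le(1-\eps)B.
\]
Suppose two steps $a,a'$ have the same level, and $a$ comes first in the list. The stage of $a'$
is then at most that of $a$, so every window containing $a$ also contains $a'$. Consequently,
steps of the same color have distinct costs, and these costs are powers of $1+\eps$.

Let $c_{\nu,a}\in[0,1]$ be the size that slot $\nu$ buys for step $a$ if it draws the color of
$a$. Then $\sum_\nu\E c_{\nu,a}\le b(a)$. As the slots are independent,
\[
\mathrm{Var}\,C\le\frac1q\sum_{a,a'}\sum_\nu\E[c_{\nu,a}c_{\nu,a'}]
\le\frac1q\sum_{a,a'}\min\{b(a),b(a')\}
\le\frac2q\sum_a\frac{1+\eps}{\eps}\,b(a)\le\frac{4B}\eps ,
\]
where $(a,a')$ ranges over ordered pairs of steps of the same color, including $a=a'$. The
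guarantee follows.

\smallskip\noindent\textbf{Hardness.} Suppose that, for some constants $\delta\in(0,1)$ and $K$,
an algorithm guarantees $\E f(S_B)\ge(\alpha^*+\delta)\OPT(B)$ for all $B\ge Kc_{\max}$. Fix a
menu of value at most $\alpha^*+\delta/3$. Take an instance of Lemma~\ref{lem:feige} with
$\eta=\delta w_1/(3w_m)$. We may assume $k\ge Kb_m/b_1$, since otherwise the instance can be
solved by enumeration.

Create $k$ slots. For each $A\in\mathcal{A}$ and $1\le i\le m$, slot $\nu$ contains an element
$(\nu,A,i)$ of size $b_i/k$. Define the weighted coverage function
\[
f(S)=\sum_{i=1}^m(w_i-w_{i-1})\;
\varphi\big(\{A:\ (\nu,A,l)\in S\text{ for some }\nu\text{ and some }l\ge i\}\big).
\]
Each budget $b_j$ is at least $Kc_{\max}$.

In the Yes case, let $A_1,\dots,A_k$ be a cover. The set $\{(\nu,A_\nu,j):1\le\nu\le k\}$ is
independent, and has size $b_j$ and value $w_j$. Thus
$\E f(S_{b_j})\ge(\alpha^*+\delta)w_j$ for every $j$.

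In the No case, let $kz_i^j$ be the number of elements of size $b_i/k$ in $\pi(b_j)$. An
independent subset of $\pi(b_j)$ has at most $k\min\{1,z_i^j+\dots+z_m^j\}$ elements whose third
coordinate is at least $i$. Hence $f(S_{b_j})\le\Psi(z^j)+\eta w_m$. The vectors $\E z^j$ are
feasible in~\eqref{eq:game}. By the concavity of $\Psi$, for some $j$,
\[
\E f(S_{b_j})\le\Psi(\E z^j)+\eta w_m\le(\alpha^*+2\delta/3)\,w_j .
\]
The menu is fixed and $f\le w_m$, so a constant number of runs distinguishes the two cases with
probability at least $2/3$.
\end{proof}

Finally, we estimate the constant.

\begin{theorem}\label{thm:alpha}
$0.592\le\alpha^*\le0.5994$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Consider the menu $(3,5),(10,8)$. In a feasible solution
of~\eqref{eq:game}, let $x=z_1^1\in[0,1]$. The constraints give $z_2^1\le0.3(1-x)$ and
$z^2_2\le1-0.3x$. Therefore
\[
\frac{\Psi(z^1)}5\le1-e^{-0.3-0.7x}+\frac35\big(1-e^{-0.3+0.3x}\big),\qquad
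\frac{\Psi(z^2)}8\le\frac58\big(1-e^{-1}\big)+\frac38\big(1-e^{-1+0.3x}\big).
\]
On $[0,1]$ the first bound increases and the second decreases. At $x=0.71$ they equal
$0.59931\ldots$ and $0.59937\ldots$, so the value of this menu is below $0.5994$.

\smallskip\noindent\textbf{Lower bound.} Let $\alpha=0.592$, $\lambda=1.7$, $\beta=0.3$ and
$D=D_{\lambda,\beta}$. We first show that $g(x)\ge\alpha D(x)$ for all $x\ge0$.

For $x\le0.3$, we have $\alpha D(x)\le xe^{-x}\le g(x)$, since $\alpha e^{0.51}<1$.

For $x\ge1$, we have $D(x)=1+(x-1)e^{0.51-1.7x}\le1+e^{-2.19}/1.7<1.066$, and
$1.066\,\alpha<1-1/e$.

For $0.3\le x\le1$, let $\psi(x)=g(x)-\alpha D(x)=1-\alpha-e^{-x}+\alpha(1-x)e^{0.51-1.7x}$. Then
\[
e^x\psi'(x)=1-\alpha\,(2.7-1.7x)\,e^{0.51-0.7x}.
\]
This expression is increasing. It is negative at $x=0.64$, and lies in $(0,\,0.003)$ at
$x=0.65$. So $\psi$ attains its minimum in $[0.64,0.65]$, and the minimum is at least
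$\psi(0.65)-0.00003$. This is positive, as $\psi(0.65)>0.0002$.

Now fix any menu. Let $\Gamma$ consist of its entries and $(0,0)$, and let $q$ be an arbitrary
positive multiple of $10$. Consider the sequence of steps of Lemma~\ref{lem:price}, with $\mu_0$
sufficiently large. For each menu entry $(b_j,w_j)$, let $s$ be the first step with
$C_s\ge b_j$, and let $qz_i^j$ be the number of steps up to $s$ whose level is the $i$-th entry.
Levels are non-decreasing along the steps, so $\Psi(z^j)$ is the sum appearing in
Lemma~\ref{lem:price} with $g$ in place of $D$. Hence
$\Psi(z^j)\ge\alpha e^{-\lambda/q}w_j$.

Moreover, $z^1\le\dots\le z^m$ and $\sum_ib_iz_i^j=C_s\le b_j+b_m/q$. Multiplying all the vectors
by $\gamma=b_1/(b_1+b_m/q)$ makes them feasible in~\eqref{eq:game}, and
$\Psi(\gamma z)\ge\gamma\Psi(z)$ by concavity. Letting $q\to\infty$, we conclude that the value
of the menu is at least $\alpha$.
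\end{proof}

Applied to the menu $(3,5),(10,8)$, the reduction in Theorem~\ref{thm:trans} shows that ratio
$0.6$ is hard to achieve even with only two distinct sizes.

\begin{thebibliography}{99}\small

\bibitem{BKKV20} A.~Badanidiyuru, A.~Karbasi, E.~Kazemi and J.~Vondr\'ak. Submodular
maximization through barrier functions. In \emph{NeurIPS}, 2020. arXiv:2002.03523.

\bibitem{BV14} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular
functions. In \emph{SODA}, 2014.

\bibitem{BDGH22} A.~Bernstein, Y.~Disser, M.~Gro\ss{} and S.~Himburg. General bounds for
incremental maximization. \emph{Math. Program.}, 191, 2022.

\bibitem{BBB26} M.~Bienkowski, J.~Blikstad, J.~Byrka, M.~Costa, Y.~Disser and A.~Lutz.
Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

\bibitem{Bru69} R.~A.~Brualdi. Comments on bases in dependence structures.
\emph{Bull. Austral. Math. Soc.}, 1, 1969.

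\bibitem{BFNS14} N.~Buchbinder, M.~Feldman, J.~Naor and R.~Schwartz. Submodular maximization
with cardinality constraints. In \emph{SODA}, 2014.

\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone
submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{CVZ10} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Dependent randomized rounding via
exchange properties of combinatorial structures. In \emph{FOCS}, 2010. See also arXiv:0909.4348.

\bibitem{DKMS17} Y.~Disser, M.~Klimm, N.~Megow and S.~Stiller. Packing a knapsack of unknown
capacity. \emph{SIAM J. Discrete Math.}, 31(3), 2017.

\bibitem{DKW21} Y.~Disser, M.~Klimm and D.~Weckbecker. Fractionally subadditive maximization
under an incremental knapsack constraint. In \emph{WAOA}, 2021.

\bibitem{EFS24} T.~Ezra, M.~Feldman and M.~Schlesinger. On the (in)approximability of
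combinatorial contracts. In \emph{ITCS}, 2024. arXiv:2311.18425.

\bibitem{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover.
\emph{J. ACM}, 45(4), 1998.

\bibitem{GKSS26} A.~Ganz Rozenman, A.~Kulik, R.~Schwartz and M.~Singh. A Poisson process for
submodular maximization. In \emph{STOC}, 2026.

\bibitem{KSF19} Y.~Kawase, H.~Sumita and T.~Fukunaga. Submodular maximization with uncertain
knapsack capacity. \emph{SIAM J. Discrete Math.}, 33(3), 2019.

\bibitem{SSS19} K.~K.~Sarpatwar, B.~Schieber and H.~Shachnai. Constrained submodular
maximization via greedy local search. \emph{Oper. Res. Lett.}, 47(1), 2019. arXiv:1705.06319.

\bibitem{SZKK17} S.~Stan, M.~Zadimoghaddam, A.~Krause and A.~Karbasi. Probabilistic submodular
maximization in sub-linear time. In \emph{ICML}, 2017.

\bibitem{Svi04} M.~Sviridenko. A note on maximizing a submodular set function subject to a
knapsack constraint. \emph{Oper. Res. Lett.}, 32(1), 2004.

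\bibitem{Wol82} L.~A.~Wolsey. Maximising real-valued submodular functions: Primal and dual
heuristics for location problems. \emph{Math. Oper. Res.}, 7(3), 1982.

\end{thebibliography}
\end{document}
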